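# Optimal regret exponents for data-driven online control with economic costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the regret of online control with economic cost functions depends on the motion of the optimal steady state. Known guarantees for this problem are linear in the path length. We show that the sharp dependence is set by the system. Every direction of the steady-state manifold has a type $r\in\{1,\dots,n,\infty\}$, which can be computed from one input-output trajectory, and a small increment $\varepsilon$ in that direction causes worst-case regret of order $\varepsilon^{2r/(r+1)}$. For the double integrator the exponent is $4/3$. We give a data-driven algorithm that attains these rates in all directions and at all speeds simultaneously, using one gradient per step and a planning horizon that grows as the tracking error shrinks. For stable systems it tolerates arbitrary measurement noise. A matching lower bound holds for every controllable and observable system, and its non-quadratic part persists when all costs are known in advance. Linear controllers with fixed gain and horizon remain at exponent one in every direction of finite type.

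## I. INTRODUCTION

This paper studies what a moving optimum costs an online controller. The setting is that of Nonhoff and Müller [1]. An unknown linear time-invariant (LTI) system is operated under strongly convex costs $L_t$, each revealed after the input at time $t$ has been applied. The closed-loop cost is compared with the cost of the optimal steady states $\zeta_t$. The costs are *economic*, meaning that their unconstrained minimizers need not be steady states.

The controller of [1] takes a gradient step on the steady-state manifold and plans a transition to the new estimate in a fixed number $\mu$ of steps. Its regret is at most a constant plus a multiple of the path length $\sum_t\|\zeta_t-\zeta_{t-1}\|$. This dependence is explained there by the one-step delay in learning the cost. However, missing the minimizer of a smooth function by $\varepsilon$ costs only $O(\varepsilon^2)$. We therefore ask: *for a given system, what is the smallest function $\Phi$ for which regret of order $\sum_t\Phi(\zeta_t-\zeta_{t-1})$ can be guaranteed?*

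Bounds linear in the path length are the usual guarantee in online control [1]–[6]. The lower bound of Li, Chen and Li [4, Theorem 3] is also linear. It concerns a specially constructed tracking problem, is measured against the optimal trajectory in hindsight, and decays exponentially with the available preview. Squared increments are known to suffice for smooth, strongly convex costs without dynamics [7], [8]. They also appear in linear-quadratic control [9] and, under restrictions on the condition number, for costs minimized at a steady state [2]. We are not aware of a result in which the system selects an exponent between one and two.

A related line of work is feedback optimization, where gradient feedback steers a system to an optimal steady state, possibly using data in place of a model [10]. Exact tracking is possible if a model of the time variation is available [11], which we do not assume. Our analysis leads to a scalar problem with a penalty on higher-order differences. This problem resembles smoothed online optimization [12] and $\ell_1$ trend filtering [13], and the exponent $2r/(r+1)$ is that of a Gagliardo–Nirenberg inequality [14].

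We make three contributions. First, we assign a type to each direction of the steady-state manifold and compute it from the data used in [1]. Second, we give an algorithm whose regret is bounded in terms of an explicit function $\Phi$ determined by the types. The bound recovers the order of [1] and improves it for slow motion in any direction of type greater than one. Third, we prove that $\Phi$ is optimal up to a constant factor for each system, and that no fixed tuning of the algorithm of [1] attains the intermediate exponents.

Section II introduces the setting and the types, and Section III presents the algorithm. Section IV states the regret bounds. Section V works out two examples, and Section VI concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and $\mathrm j$ for the imaginary unit. For a sequence $f$, let $\|f\|_1=\sum_{t=0}^T\|f_t\|$ and $\|f\|_2^2=\sum_{t=0}^T\|f_t\|^2$. The shift is $\sigma f_t=f_{t+1}$, and $\Delta=1-\sigma^{-1}$. The polynomial variable $w$ stands for the delay $\sigma^{-1}$. Signals generated by the algorithm vanish for $t<0$.

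## II. SETTING

Consider the system
$$
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\qquad \tilde y_t=y_t+e_t, \tag{1}
$$
with input $u_t\in\mathbb R^m$, output $y_t\in\mathbb R^p$ and measurement noise $e_t$. The matrices are unknown, and $n$ is a known upper bound on the state dimension. We write $z_t=(u_t,y_t)$ and $G(w)=D+wC(I-wA)^{-1}B$.

**Assumption 1.** The realization (1) is controllable and observable.

The steady-state input-output pairs then form a subspace $\mathcal Z$ of dimension $m$. Let $P$ be the orthogonal projector onto $\mathcal Z^\perp$. The controller chooses $u_t$ before it receives $L_t:\mathbb R^{m+p}\to\mathbb R$. As in [1], the regret is
$$
\mathcal R=\sum_{t=0}^T \big(L_t(z_t)-L_t(\zeta_t)\big),\qquad \zeta_t=\arg\min_{z\in\mathcal Z}L_t(z). \tag{2}
$$
We set $d_t=\zeta_t-\zeta_{t-1}$, with $\zeta_{-1}=0$.

**Assumption 2.** Each $L_t$ is $\alpha$-strongly convex and $l$-smooth. The vectors $\lambda_t=\nabla L_t(\zeta_t)$ satisfy $\|\lambda_t\|\le\Lambda$ for a known $\Lambda>0$.

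Optimality gives $\lambda_t\perp\mathcal Z$. We call $\lambda_t$ the *price*, since it is the multiplier of the steady-state constraint. It vanishes exactly when $L_t$ is minimized at a steady state. The bound $\Lambda$ replaces the Lipschitz assumption of [1] and is implied by it.

**Assumption 3.** A noise-free trajectory of (1) is available whose input is persistently exciting of order $4n+1$, i.e., its input Hankel matrix of that depth has full row rank.

This is the data requirement of [1] for $\mu=n$. By the fundamental lemma [15], the columns of the input-output Hankel matrix $H$ of depth $3n+1$ span all trajectories of that length. Moreover, [1, Lemma 1] computes from the data a matrix $S$ with kernel $\mathcal Z$, so that $P=S^\dagger S$.

**Assumption 4.** Either $A$ is Schur stable, or the samples $z_{-n},\dots,z_{-1}$ are known exactly.

The first case is that of [1], and the noise is then arbitrary. In this case we put $u^0=0$. The second case admits integrators and unstable systems. There we choose a trajectory in the image of $H$ that begins with the known samples and ends with $n+1$ zeros. Its input from time zero onward, extended by zeros, is $u^0$. In both cases the input-output response $z^0$ to $u^0$ from the actual initial state satisfies
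$$
E_0:=\sum_{t\ge0}\|z_t^0\|<\infty .
$$

The price charges the system for leaving $\mathcal Z$. The next definitions measure how nearly the system can stay in $\mathcal Z$ while changing its steady state.

**Definition 1.** A *transition* to $v\in\mathcal Z$ is a trajectory with $x_0=0$ and $z_t=v$ for all large $t$. We identify it with the polynomial
$$
b(w)=\sum_{t\ge0}(z_t-z_{t-1})w^t,\qquad z_{-1}=0,
$$
so that its endpoint is $b(1)=v$. Its *order* is the multiplicity of $w=1$ as a zero of $Pb(w)$, and is infinite if $Pb=0$.

By linearity and time invariance, transitions are closed under addition and under multiplication by scalar polynomials.

**Definition 2.** Let $\mathcal Z_j$ be the subspace of endpoints of transitions of order at least $j$. The *type* of $v\in\mathcal Z$ is $r(v)=\sup\{j:v\in\mathcal Z_j\}$.

Controllability gives $\mathcal Z_1=\mathcal Z$. Definition 2 allows transitions of any duration, but short ones suffice.

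**Lemma 1.** *Under Assumption 1, every $v\in\mathcal Z$ is the endpoint of a transition of degree at most $n$ and order $r(v)$. Every finite type is at most $n$.*

*Proof.* Let $b$ be a transition to $v$ of order at least $j$, with input part $a$. By observability its state is eventually constant, so $\xi(w)=\sum_{t\geq0}(x_{t+1}-x_t)w^t$ is a polynomial. We have
$$
(I-wA)\xi=Ba,\qquad b=(a,\;wC\xi+Da),
$$
and every polynomial solution of these equations defines a transition. Expand $a,\xi,b$ in powers of $1-w$, with coefficients $a_k,\xi_k,b_k$ and $\xi_{-1}=0$. The equations become
$$
(I-A)\xi_k+A\xi_{k-1}=Ba_k,\qquad b_k=(a_k,\;C\xi_k-C\xi_{k-1}+Da_k). \tag{3}
$$
The vectors $\xi_0,\dots,\xi_n$ are linearly dependent. Hence $\xi_k+\pi_1\xi_{k-1}+\dots+\pi_k\xi_0=0$ for some $k\le n$ and scalars $\pi_1,\dots,\pi_k$. Multiply the transition by $1+\sum_{s=1}^k\pi_s(1-w)^s$. This preserves its endpoint and order, and makes $\xi_k=0$.

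Now delete all coefficients with index greater than $k$. Since $\xi_k=0$, (3) still holds at every index. The result is a transition to $v$ of degree at most $n$ and order at least $j$. If $r(v)\le n$, take $j=r(v)$. Otherwise take $j=n+1$, which forces $Pb=0$. ∎

Lemma 1 reduces the computation of types to linear algebra on the data. Consider the trajectories $(z_{-n},\dots,z_{2n})$ in the image of $H$ whose first $n$ samples vanish and whose last $n+1$ samples are equal. These are the transitions of degree at most $n$. Since $Pb(w)=(1-w)\sum_tPz_tw^t$, such a transition has order at least $j$ if and only if
$$
\sum_{t=0}^{n-1}t^k\,Sz_t=0,\qquad k=0,\dots,j-2. \tag{4}
$$

Fix an orthonormal basis $v_1,\dots,v_m$ of $\mathcal Z$ such that each $\mathcal Z_j$ is spanned by a subset of it. Let $r_i=r(v_i)$, and let $b^i$ be a transition to $v_i$ as in Lemma 1, with input part $a^i$. Our answer to the question of Section I is
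$$
\Phi(d)=\|d\|^2+\sum_{i:\,r_i<\infty}\Lambda^{2-q_i}\,|v_i^\top d|^{q_i},
\qquad q_i=\frac{2r_i}{r_i+1}. \tag{5}
$$

## III. ALGORITHM

We keep the projected gradient step and the superposition of planned transitions from [1], but choose the duration of each transition online. Transitions are stretched by moving averages, a standard device in trajectory planning [16]. Let $s_{r,\mu}$ be the unit step filtered $r-1$ times by
$$
\tfrac1\mu\big(1+\sigma^{-1}+\dots+\sigma^{-(\mu-1)}\big).
$$
For $\mu=1$ it is the unit step itself, also when $r=\infty$.

---

**Algorithm 1: Data-driven control with error-dependent horizon**

Given a step size $\gamma$, compute $P$, $u^0$ and $(v_i,r_i,a^i)$ from the data. Set $z_0^s=0$ and $c^i_{-1}=0$. At each time $t\ge0$, and for $i=1,\dots,m$, compute

$$z_t^s=(I-P)\big(z_{t-1}^s-\gamma\nabla L_{t-1}(z_{t-1}^s)\big)\quad\text{if }t\ge1, \tag{6}$$

$$g_t^i=v_i^\top z_t^s-c_{t-1}^i,\qquad \mu_t^i=\Big\lceil\big(\Lambda/|g_t^i|\big)^{1/r_i}\Big\rceil, \tag{7}$$

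$$c_t^i=c_{t-1}^i+\frac{g_t^i}{\mu_t^i},\qquad \hat c_t^i=\sum_{\tau=0}^t\frac{g_\tau^i}{\mu_\tau^i}\,s_{r_i,\mu_\tau^i}(t-\tau), \tag{8}$$

$$u_t=u_t^0+\sum_{i=1}^m a^i(\sigma^{-1})\hat c_t^i. \tag{9}$$

In (7), set $\mu_t^i=1$ if $g_t^i=0$ or $r_i=\infty$. Apply $u_t$ and receive $L_t$.

---

Step (6) estimates the optimal steady state. The number $c^i$ is the set point to which the controller has committed in direction $v_i$, and $g^i$ is the gap between the estimate and that set point. In (8), the controller commits to a fraction $1/\mu$ of the gap and spreads this move over $O(\mu)$ steps.

The horizon in (7) balances two costs. In a direction of type $r$, the move incurs a charge of order $\Lambda|g|\mu^{-r}$ from the price. The gap itself costs order $g^2$ per step. These are equal when $\mu=(\Lambda/|g|)^{1/r}$.

Long horizons need no further data. They also need no long sums: each move contributes $r$ scheduled impulses to $\Delta^r\hat c$, from which $\hat c$ is obtained by $r$ running sums. The list of pending impulses can grow linearly in $t$.

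The next lemma analyzes one coordinate. The gradient step mixes directions of different types, so it is essential that the estimation error $\nu$ enters only quadratically.

**Lemma 2.** *Fix $i$ with $r_i<\infty$ and omit this index. Put $\delta_t=v^\top d_t$ and $\nu_t=v^\top(z_t^s-\zeta_t)$. There is an absolute constant $K_0$ such that*
$$
\|g\|_2^2\le K_0\sum_{t=0}^T\big(\nu_t^2+\delta_t^2+\Lambda^{2-q}|\delta_t|^q\big), \tag{10}
$$
$$
\Lambda\|\Delta^r\hat c\|_1\le2^{r-1}\|g\|_2^2,\qquad \|\hat c-c\|_2\le2r\|g\|_2. \tag{11}
$$

*Proof.* Dividing all signals by $\Lambda$, we may assume $\Lambda=1$. Let $\beta=1/r$, so that $q=2/(1+\beta)$. For $g_t\ne0$, (7) gives
$$
\tfrac12\min\{1,|g_t|^\beta\}\le 1/\mu_t\le\min\{1,|g_t|^\beta\}. \tag{12}
$$
Define $\chi_t=v^\top\zeta_t-c_{t-1}$ and $\chi_t'=\chi_t-g_t/\mu_t$. Then $g_t=\chi_t+\nu_t$ and $\chi_{t+1}=\chi'_t+\delta_{t+1}$. Moreover, $\chi'_t$ is a convex combination of $\chi_t$ and $-\nu_t$. We use the function
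$$
W(\chi)=|\chi|^{2-\beta}+\chi^2 .
$$
It is even and convex, and it has Lipschitz constant $2R^{1-\beta}+2R$ on $[-R,R]$.

We first show that
$$
W(\chi'_t)\le W(\chi_t)-\chi_t^2/8+37\nu_t^2. \tag{13}
$$
Suppose that $|\nu_t|<|\chi_t|/2$, and set $\vartheta=\frac18\min\{1,|\chi_t|^\beta\}$. By (12), $g_t/(\mu_t\chi_t)\in[\vartheta,3/2]$, so $|\chi_t'|\le(1-\vartheta)|\chi_t|$. Convexity gives
$$
W(\chi'_t)\le(1-\vartheta)W(\chi_t)\le W(\chi_t)-\chi_t^2/8 .
$$
Suppose instead that $|\chi_t|\le2|\nu_t|$, and set $R=3|\nu_t|$. Then $|\chi_t|,|\chi'_t|\le R$ and $|\chi_t'-\chi_t|\le\min\{R,R^{1+\beta}\}$. Thus $W$ increases by at most $4R^2=36\nu_t^2$. Since $\chi_t^2/8\le\nu_t^2$, (13) holds in this case too.

Next write $\delta=\delta_{t+1}$ and let $R=|\chi_t'|+|\delta|$. Distinguishing whether $R^{1+\beta}\ge128|\delta|$ shows that $2|\delta|R^{1-\beta}\le R^2/64+256|\delta|^q$. Therefore
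$$
W(\chi_{t+1})-W(\chi'_t)\le2|\delta|R^{1-\beta}+2|\delta|R
\le R^2/32+256|\delta|^q+64\delta^2 .
$$
Using $R^2\le2(\chi_t^2+\nu_t^2+\delta^2)$ and (13), we obtain
$$
W(\chi_{t+1})-W(\chi_t)\le-\chi_t^2/16+38\nu_t^2+256\big(|\delta_{t+1}|^q+\delta_{t+1}^2\big).
$$
Sum over $t=-1,\dots,T$, with $\chi_{-1}=\nu_{-1}=0$ and $\delta_{T+1}=0$. Together with $g_t^2\le2\chi_t^2+2\nu_t^2$, this proves (10).

The sequence $\Delta^rs_{r,\mu}$ is the impulse response of $\mu^{1-r}(1-\sigma^{-\mu})^{r-1}$. Hence, by (12),
$$
\|\Delta^r\hat c\|_1\le2^{r-1}\sum_{t=0}^T|g_t|\mu_t^{-r}\le2^{r-1}\|g\|_2^2 .
$$

For the last estimate we use the discrete maximal inequality of Hardy and Littlewood [17]: if $h\ge0$ and $h_\tau^*=\sup_{k\ge1}k^{-1}\sum_{t=\tau}^{\tau+k-1}h_t$, then $\sum_\tau(h^*_\tau)^2\le4\sum_t h_t^2$. Take $h_t=|\hat c_t-c_t|$ for $0\le t\le T$, and zero otherwise. The values of $s_{r,\mu}$ lie in $[0,1]$ and equal one from time $r\mu$ onward. Thus
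$$
\|h\|_2^2\le\sum_{\tau=0}^T\frac{|g_\tau|}{\mu_\tau}\sum_{t=\tau}^{\tau+r\mu_\tau-1}h_t
\le r\sum_{\tau=0}^T|g_\tau|h_\tau^*\le2r\|g\|_2\|h\|_2 .
$$
This completes the proof of (11). ∎

## IV. THEORETICAL RESULTS

Before stating the bounds, we derive the obstruction behind them. Motion in a direction of finite type $r$ forces a departure from $\mathcal Z$ that is tied to the $r$-th difference of the motion. The first step of the proof is the classical argument for canonical systems of root polynomials [18].

**Lemma 3.** *Let Assumption 1 hold and let $r_i<\infty$. There are polynomial row vectors $\psi,\rho$ with $\rho(1)=v_i^\top$ such that every trajectory of (1) satisfies*
$$
\psi(\sigma^{-1})Pz_t=\Delta^{r_i}\rho(\sigma^{-1})z_t \tag{14}
$$
*for all $t\ge t_0:=\max\{\deg\psi,\;r_i+\deg\rho\}$.*

*Proof.* For each finite $r_j$, write $Pb^j=(1-w)^{r_j}U^j$. We claim that the vectors $U^j(1)$ are linearly independent. Suppose that $\sum_{j\in J}\pi_jU^j(1)=0$, with $J\neq\emptyset$ and all $\pi_j\ne0$, and let $\bar r=\max_{j\in J}r_j$. The transition
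$$
\sum_{j\in J}\pi_j(1-w)^{\bar r-r_j}b^j
$$
has order greater than $\bar r$. Its endpoint is a nonzero combination of basis vectors of type $\bar r$, which cannot lie in $\mathcal Z_{\bar r+1}$. This proves the claim.

Let $U(w)$ have the columns $U^j(w)$. Let $\mathcal B(w)=[b^1\ \cdots\ b^m]$ and $V=\mathcal B(1)$. Take $\psi$ and $\rho$ to be the rows with index $i$ of
$$
\big(U(1)^\top U(w)\big)^{-1}U(1)^\top\qquad\text{and}\qquad\big(V^\top\mathcal B(w)\big)^{-1}V^\top,
$$
respectively. Both are regular at $w=1$, and $\rho(1)=v_i^\top$. The row $N=\psi P-(1-w)^{r_i}\rho$ satisfies $N\mathcal B=0$. Multiplying $\psi$ and $\rho$ by a common denominator with value one at $w=1$ makes them polynomial and preserves these properties.

Now $\mathcal B=\begin{bmatrix}I\\G\end{bmatrix}[a^1\ \cdots\ a^m]$ has rank $m$, so $N\begin{bmatrix}I\\G\end{bmatrix}=0$. This gives (14) for trajectories starting from rest. By controllability, every trajectory is the tail of one starting from rest. ∎

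The proof also identifies the types with classical invariants. If $1$ is not a pole, the finite $r_i$ are the partial multiplicities of the zero of $G(w)-G(1)$ at $w=1$. For any system, at most $p$ of the $r_i$ are finite, because the vectors $U^j(1)$ are independent in $\mathcal Z^\perp$.

For a single-input single-output system with $k\ge1$ poles at $1$, the manifold is $\{u=0\}$. The input part of any transition to a nonzero point then has a zero of multiplicity $k$ at $w=1$. Thus $r=k$ is the usual system type.

We can now state the regret guarantee.

**Theorem 1.** *Let Assumptions 1–4 hold and let $0<\gamma\le2/(\alpha+l)$. For every $T$, Algorithm 1 satisfies*
$$
\mathcal R\le K_\zeta\sum_{t=0}^T\Phi(\zeta_t-\zeta_{t-1})+\Lambda E_0+lE_0^2,
$$
*where $K_\zeta$ depends only on $\alpha,l,\gamma$ and the transitions $b^i$.*

Appendix A contains the proof. Since $\Phi(d)\le2\|d\|^2+\sqrt m\,\Lambda\|d\|$, Theorem 1 recovers the path-length bound of [1, Theorem 2] for bounded increments. The algorithm needs neither $T$ nor any information on the size or direction of the increments.

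For the lower bounds, it suffices to consider the costs
$$
L_t(z)=\frac\alpha2\|z-\zeta_t\|^2+\lambda_t^\top z,\qquad
\zeta_t\in\mathcal Z,\quad\lambda_t\perp\mathcal Z,\quad\|\lambda_t\|\le\Lambda. \tag{15}
$$
They satisfy Assumption 2, with optimal steady states $\zeta_t$ and prices $\lambda_t$.

**Theorem 2.** *Let Assumption 1 hold. There are $k_1,k_2,k_3>0$, depending only on the system and $\alpha$, with the following property. For every $d\in\mathcal Z$ and $\Lambda>0$ there is $K<\infty$ such that, for every $T$:*

1. *There are costs (15), with $d_t\in\{d,-d\}$ and $\|\zeta_t\|\le K$, for which every trajectory of (1) satisfies*
$$\mathcal R\ge\big(k_1\Phi(d)-k_2\|d\|^2\big)T-K.$$
2. *For every causal controller, possibly randomized and with access to the model and the state, there are costs with the same restrictions for which*
$$\mathbb E\,\mathcal R\ge k_3\Phi(d)\,T-K.$$

Theorem 2 is proved in Appendix B. It shows that $\Phi$ is optimal pointwise. If any causal controller guarantees $\mathcal R\le o(T)+\sum_t\Psi(d_t)$ uniformly under Assumption 2, with $\Psi$ even, then $\Psi\ge k_3\Phi$ on $\mathcal Z$.

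The two parts also separate the causes of regret. The delay in revealing the costs forces the term $\|d\|^2$. The remaining terms are unavoidable even for the optimal trajectory in hindsight. They measure the cost of physically following the benchmark in (2), and preview cannot remove them.

Finally, we show that a fixed linear tracking rule is not enough. Call a controller *linear* if, on the costs (15), its closed-loop trajectory is $z=F(\sigma^{-1})\zeta$ up to an exponentially decaying term. Here $F=\begin{bmatrix}I\\G\end{bmatrix}F_u$ is a fixed stable rational matrix, with $F(1)v=v$ for $v\in\mathcal Z$.

The algorithm of [1] is linear for every admissible step size, horizon and weight. On (15), its gradient step reduces to $z_t^s=(1-\alpha\gamma)z^s_{t-1}+\alpha\gamma\zeta_{t-1}$, and each planned transition is a fixed linear function of $z_t^s-z_{t-1}^s$. Gradient feedback as in [10] is also linear whenever its closed loop is stable.

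**Theorem 3.** *Let Assumption 1 hold. Fix a linear controller and a unit vector $v\in\mathcal Z$ of finite type. There is $k>0$ such that, for all $\varepsilon,\Lambda>0$, some costs (15) with $\zeta_t\in\operatorname{span}\{v\}$ and $\|d_t\|\le\varepsilon$ give*
$$
\liminf_{T\to\infty}\mathcal R/T\ge k\Lambda\varepsilon .
$$

The proof is in Appendix C. For $2\le r(v)<\infty$ and fixed $\Lambda$, the worst-case regret rate of a linear controller thus exceeds the optimal rate by a factor of order at least $\varepsilon^{-(r-1)/(r+1)}$ as $\varepsilon\to0$.

**Remark 1 (Approximate types).** Types can change under small perturbations of the system, but the guarantee degrades gradually. Suppose that Algorithm 1 is run with nominal types and with true transitions that satisfy (4) only approximately:
$$
Pb^i=(1-w)^{r_i}U^i+(1-w)Q^i .
$$
The first term is absent if $r_i=\infty$. Let the norms of the coefficients of each $Q^i$ sum to at most $\epsilon_0$. The proof of Theorem 1 then has the additional term $\epsilon_0\Lambda\sum_i\|\Delta\hat c^i\|_1$. Averaging does not increase total variation, and $c^i$ moves toward $v_i^\top z^s$ without overshoot. Hence $\|\Delta\hat c^i\|_1\le\|\Delta c^i\|_1\le\|\Delta z^s\|_1$. By (16) below, the additional term is at most $3m\epsilon_0\Lambda\|d\|_1/(\alpha\gamma)$. The path length therefore returns only with a coefficient proportional to the defect. □

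## V. APPLICATION EXAMPLES

### A. Positioning with a priced input

Consider the double integrator $y_{t+2}-2y_{t+1}+y_t=u_t$ with costs
$$
L_t(u,y)=\tfrac12u^2+\tfrac12(y-\theta_t)^2+p_tu,\qquad|p_t|\le\Lambda .
$$
Here $\zeta_t=(0,\theta_t)$ and $\lambda_t=(p_t,0)$. The type is two, attained by $b(w)=((1-w)^2,w^2)$. Algorithm 1 uses the horizon $\lceil\sqrt{\Lambda/|g_t|}\,\rceil$ and achieves
$$
\mathcal R=O\Big(1+\sum_t\big(\Lambda^{2/3}|\Delta\theta_t|^{4/3}+|\Delta\theta_t|^2\big)\Big).
$$
For instance, if $|\Delta\theta_t|=(t+1)^{-4/5}$, the path length grows like $T^{1/5}$ while the regret stays bounded above.

The exponent $4/3$ also occurs for the stable systems of [1]. Close a stabilizing inner loop that acts on the position error. Regard the position reference as the input, and force and position as the outputs. The transfer function to the force has a double zero at $1$, and the transfer function to the position error has at least a double zero there. The type is again two. At small speed $\varepsilon$, the worst-case regret per step is of order $\Lambda^{2/3}\varepsilon^{4/3}$ for Algorithm 1. It is at least of order $\Lambda\varepsilon$ for any fixed tuning of [1].

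### B. Thermal control

The building in [1, Section V] has five states, five inputs and three outputs, with $B$ invertible and $C$ of rank three. A steady state with input $u$ has type greater than one exactly when $G'(1)u=0$. The matrix $G'(1)=C(I-A)^{-2}B$ has rank three, and at most three of the $r_i$ are finite. The types are therefore $(1,1,1,\infty,\infty)$, whatever the thermal parameters.

In the two-dimensional subspace $C(I-A)^{-2}Bu=0$, the building can change its operating point without leaving the steady-state manifold. Drift within this subspace is charged quadratically. In every other direction, Theorem 2 shows that the linear dependence of [1] is sharp, even with a perfect forecast of the costs.

## VI. CONCLUSION

For every controllable and observable LTI system, we determined up to a constant factor the optimal regret charge for an increment of the optimal steady state under economic costs. The exponents are $2r_i/(r_i+1)$, where the types $r_i$ can be computed from a single trajectory. They are attained by making the planning horizon a power of the tracking error.

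We have not determined the best constants. It also remains to treat constraints, noisy prerecorded data, and bounds on the rate of change of the price.

## APPENDIX

### A. Proof of Theorem 1

Write $\Sigma=\sum_{t=0}^T\Phi(d_t)$. The symbol $\lesssim$ hides factors that depend only on $\alpha,l,\gamma$ and the $b^i$.

For $0<\gamma\le2/(\alpha+l)$, the map $z\mapsto z-\gamma\nabla L_t(z)$ is a contraction with factor $1-\alpha\gamma$ [19]. Since $\zeta_t$ is a fixed point of the projected map, (6) gives
$$
\|z_t^s-\zeta_t\|\le(1-\alpha\gamma)\|z^s_{t-1}-\zeta_{t-1}\|+\|d_t\|,
$$
and $\|z_0^s-\zeta_0\|=\|d_0\|$. Consequently,
$$
\|z^s-\zeta\|_k\le\frac{\|d\|_k}{\alpha\gamma},\qquad k=1,2. \tag{16}
$$
For finite $r_i$, Lemma 2 and (16) yield
$$
\|g^i\|_2^2+\|\hat c^i-c^i\|_2^2\lesssim\Sigma. \tag{17}
$$
For $r_i=\infty$ we have $\hat c^i=c^i=v_i^\top z^s$ and $g^i=v_i^\top\Delta z^s$, so (17) follows directly from (16). In both cases,
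$$
\|\Delta\hat c^i\|_2\le\|g^i\|_2+2\|\hat c^i-c^i\|_2\lesssim\Sigma^{1/2}. \tag{18}
$$

By (9) and superposition, the actual trajectory is $z=z^0+\hat z$, where $\hat z=\sum_ib^i(\sigma^{-1})\hat c^i$. Smoothness and $\lambda_t\perp\mathcal Z$ give
$$
L_t(z_t)-L_t(\zeta_t)\le\Lambda\|Pz_t\|+\tfrac l2\|z_t-\zeta_t\|^2 .
$$
It follows that
$$
\mathcal R\le\Lambda\|P\hat z\|_1+l\|\hat z-\zeta\|_2^2+\Lambda E_0+lE_0^2. \tag{19}
$$

We bound the first two terms separately. Recall that $Pb^i=(1-w)^{r_i}U^i$ for finite $r_i$, and $Pb^i=0$ otherwise. By (11) and (17),
$$
\Lambda\|P\hat z\|_1\lesssim\sum_{i:\,r_i<\infty}\Lambda\|\Delta^{r_i}\hat c^i\|_1\lesssim\Sigma .
$$
For the second term, use $z^s=\sum_iv_iv_i^\top z^s$ to write
$$
\hat z-\zeta=(z^s-\zeta)+\sum_{i=1}^m\Big[\big(b^i(\sigma^{-1})-v_i\big)\hat c^i+v_i(\hat c^i-c^i)+v_i(c^i-v_i^\top z^s)\Big].
$$
The polynomial $b^i-v_i$ is divisible by $1-w$, so the first term in the bracket is a fixed finite filter of $\Delta\hat c^i$. Also, $|c_t^i-v_i^\top z_t^s|\le|g_t^i|$. Hence (16)–(18) give $\|\hat z-\zeta\|_2^2\lesssim\Sigma$. Substituting both estimates into (19) proves the theorem. ∎

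### B. Proof of Theorem 2

*Part 1.* Among the indices of finite type, choose $i$ maximizing $\phi=\Lambda^{2-q_i}|v_i^\top d|^{q_i}$. Then $\Phi(d)\le\|d\|^2+m\phi$.

If there is no such index, or if $|v_i^\top d|\notin(0,\Lambda]$, then $\Phi(d)\le(m+1)\|d\|^2$. Zero prices and alternating increments give $\mathcal R\ge0$, which suffices when $k_2\ge(m+1)k_1$.

Otherwise, write $r=r_i$ and set
$$
\varrho=\big(|v_i^\top d|/\Lambda\big)^{1/(r+1)},\qquad M=\lceil2/\varrho\rceil,\qquad \xi=\mathrm e^{\mathrm j\pi/M},\qquad\omega=|1-\xi| .
$$
Then $\phi=\Lambda^2\varrho^{2r}$, $M\ge2$ and $\varrho/2\le\omega\le2\varrho$.

Take $\psi,\rho,t_0$ from Lemma 3. Let $K_1$ bound the sum of the coefficient norms of $\psi$, as well as the norm and the Lipschitz constant of $\rho$ on the closed unit disk. For a constant $0<\kappa\le1/K_1$ to be fixed below, let $h_t=\kappa\Lambda\cos(\pi t/M)$ for $t_0<t\le T$, and $h_t=0$ otherwise. Define
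$$
\lambda_t=P\psi(\sigma)^\top h_t,\qquad f_t=(1-\sigma)^{r-1}\rho(\sigma)^\top h_t .
$$
Both sequences vanish outside $1\le t\le T$, and the prices are admissible in (15).

Multiply (14) by $h_t$ and sum over $t$. For every trajectory, this gives
$$
\sum_{t=0}^T\lambda_t^\top z_t=\sum_{t=0}^T(f_t-f_{t+1})^\top z_t .
$$
Since $\lambda_t^\top\zeta_t=0$, completing the square and summing by parts yields
$$
\begin{aligned}
\mathcal R&=\sum_{t=0}^T\Big(\frac\alpha2\|z_t-\zeta_t\|^2+(f_t-f_{t+1})^\top z_t\Big)\\
&\ge\sum_{t=0}^T\Big(f_t^\top d_t-\frac{\|f_t-f_{t+1}\|^2}{2\alpha}\Big).
\end{aligned} \tag{20}
$$
The last expression does not depend on the trajectory.

Except at a number of instants bounded independently of $T$, the sequence $f$ equals
$$
\bar f_t=\kappa\Lambda\operatorname{Re}\big[(1-\xi)^{r-1}\rho(\xi)^\top\xi^t\big].
$$
Choose $d_t=\pm d$ such that $\bar f_t^\top d_t=|\bar f_t^\top d|$. Because $\bar f_{t+M}=-\bar f_t$, we can also require $d_{t+M}=-d_t$. Then $\|\zeta_t\|\le2M\|d\|$.

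The sequence $\bar f_t^\top d$ is a sinusoid with amplitude
$$
\kappa\Lambda\omega^{r-1}|\rho(\xi)d|\ge\kappa\Lambda\omega^{r-1}\big(|v_i^\top d|-K_1\omega\|d\|\big).
$$
Its mean absolute value over $M$ consecutive samples is at least half its amplitude, since $|\cos|\ge\cos^2$. Moreover, $\|\bar f_t-\bar f_{t+1}\|\le K_1\kappa\Lambda\omega^r$. Up to an additive constant independent of $T$, the right-hand side of (20) is therefore at least $T$ times
$$
\begin{aligned}
&\frac{\kappa\Lambda\omega^{r-1}}2|v_i^\top d|-\frac{K_1\kappa\Lambda\omega^r}2\|d\|-\frac{(K_1\kappa\Lambda\omega^r)^2}{2\alpha}\\
&\qquad\ge\Big[2^{-r}\kappa-\Big(\frac14+\frac1{2\alpha}\Big)4^rK_1^2\kappa^2\Big]\phi-\frac14\|d\|^2 .
\end{aligned}
$$
Fix $\kappa$ so small that the bracket is positive. This choice is independent of $d$, $\Lambda$ and $T$. There are finitely many indices $i$, and $\phi\ge(\Phi(d)-\|d\|^2)/m$, so Part 1 follows.

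*Part 2.* Take $\lambda_t=0$. Let $\zeta_t=0$ for odd $t$, and let $\zeta_t=\pm d$ with independent fair signs for even $t$. Under a causal controller, $z_t$ is independent of the sign drawn at time $t$. Thus $\mathbb E\|z_t-\zeta_t\|^2\ge\|d\|^2$ for even $t$. Some realization of the signs therefore gives expected regret at least $\frac\alpha4\|d\|^2T$.

Use either these costs or those of Part 1, whichever gives the larger bound. A maximum dominates every convex combination, so
$$
\max\Big\{\frac\alpha4\|d\|^2,\;k_1\Phi(d)-k_2\|d\|^2\Big\}\ge\frac{\alpha k_1}{\alpha+4k_2}\,\Phi(d).
$$
This proves Part 2. ∎

### C. Proof of Theorem 3

Multiply $F(w)v$ by a common denominator with value one at $w=1$. The result is a polynomial vector of the form $(a,Ga)$, and hence a transition to $v$. Since $r(v)<\infty$, the function $PF(w)v$ is not identically zero.

Choose $\vartheta\in(0,\pi)$ with $f=PF(\mathrm e^{-\mathrm j\vartheta})v\ne0$, and set
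$$
\zeta_t=\frac\varepsilon2\,v\cos(\vartheta t),\qquad\lambda_t=\frac\Lambda{\|f\|}\operatorname{Re}\big(f\mathrm e^{\mathrm j\vartheta t}\big).
$$
These sequences are admissible in (15), and $\|d_t\|\le\varepsilon$. Up to a decaying term, $Pz_t=\frac\varepsilon2\operatorname{Re}(f\mathrm e^{\mathrm j\vartheta t})$. Since $\mathcal R\ge\sum_t\lambda_t^\top Pz_t$, we obtain $\liminf_{T\to\infty}\mathcal R/T\ge\Lambda\varepsilon\|f\|/4$. ∎
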